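\documentclass[11pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\hrk}{h^{\textnormal{rk}}}
\newcommand{\hsr}{h^{\textnormal{sr}}}
\newcommand{\qbin}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}

\title{\textbf{A Threshold for the Logarithmic Density \\ of Nonlinear MRD and MSRD Codes}}
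\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear codes in $\F_{q^m}^n$ that meet the Singleton bound for the rank or sum-rank metric are known to be sparse. We measure how sparse through their logarithmic density: the logarithm of their number, divided by the logarithm of the number of all systematic codes of the same size. Fix the length $n$, the distance $d\ge2$ and the number of (equal) blocks, and let $q\to+\infty$ with $m=q^{\mu+o(1)}$, $\mu>0$. We prove that the logarithmic density tends to $1$ if $\mu>\theta$ and stays away from $1$ if $\mu<\theta$, where $\theta$ is the linearity degree at which linear optimal codes turn from sparse to dense. In the rank metric it drops below $1/2$, and to $0$ if $d\le3$. For $d=n\ge4$ we exhibit intermediate phases and compute their exact values in a range of cases.
\end{abstract}

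\section*{Introduction}

The chance that a random code is optimal depends on how much linearity is imposed on it. Gruica, Horlemann, Ravagnani and Willenborg \cite{GHRW} made this precise for codes in $\F_{q^m}^n$ that are linear over a subfield $\F_{q^\ell}$. For $n\le m$ and $q\to+\infty$, maximum rank distance (MRD) codes of distance $d$ are dense if $\ell>\theta$ and sparse if $\ell<\theta$, where
$$\theta=(d-1)(n-d+1).$$
Maximum sum-rank distance (MSRD) codes have a similar threshold $\theta$; see \cite[Theorems 5.7 and 6.9]{GHRW}. More recent work on densities of linear codes includes \cite{ABC,ADKL}.

For nonlinear codes, by which we mean codes on which no linearity is imposed, the same paper finds sparsity in every limit it considers \cite[Theorems 5.6 and 6.8]{GHRW}. We ask whether nonlinear codes nevertheless have a threshold, and what takes the place of $\ell$. This calls for a coarser scale. An optimal code has $S=q^{m(n-d+1)}$ words and is the graph of a map $\F_{q^m}^{n-d+1}\to\F_{q^m}^{d-1}$. There are $\Delta^S$ such maps, where $\Delta=q^{m(d-1)}$. We write the number of optimal codes as $\Delta^{hS}$ and call $h\in[0,1]$ their \emph{logarithmic density}.

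In the Hamming metric, the sparsity of nonlinear MDS codes was shown in \cite{GR}, and counting them is a problem in design theory; see \cite{Pot}. For $d=2$, fixed length and growing alphabet, the upper bound of Linial and Luria \cite{LL} was matched by Keevash \cite[Theorem 1.8]{Kee2}, whose method applies to many other designs with fixed parameters.

In the rank metric, nonlinear MRD codes have mostly been studied through explicit constructions, e.g.\ \cite{CMP,OO}. For $q=n=d=2$ they are the orthomorphisms of $\F_2^m$, which were counted by Eberhard \cite{Eb}. The closest general result is the enumeration of subspace designs by Keevash, Sah and Sawhney \cite[Corollary 1.3]{KSS}, for fixed $q$ and fixed block dimension. The counts in \cite{Eb,Kee2,KSS} are more precise than ours, but in all of them a codeword or block is subject to a bounded number $M$ of constraints. For MRD and MSRD codes $M$ has order $q^\theta$, and the threshold only appears when $M$ grows about as fast as $\ln\Delta$.

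\paragraph*{Our contribution.}
For all $q$ and all $2\le d\le n\le m$ we prove that
\begin{equation*}
1-\frac{c\,n^5M\ln m}{m}\ \le\ h\ \le\ 1-\frac1{d-1}+\frac{\ln\Delta}{M}+\frac{4n^2}{m},
\end{equation*}
where $c$ is an absolute constant. These bounds hold for every translation-invariant metric whose ball of radius $d-1$ is a union of $M\ge2$ subspaces of dimension $d-1$ defined over $\F_q$.

Now fix $n$, $d$ and the number of blocks, and let $q\to+\infty$ with $\log_qm\to\mu>0$. For MSRD codes it follows that $h\to1$ if $\mu>\theta$, and that $h$ stays away from $1$ if $\mu<\theta$. Thus nonlinear codes have the same threshold as linear ones, with $\log_qm$ in the role of the linearity degree. We do not decide the case $\mu=\theta$.

For MRD codes we say more. If $\mu<\theta$, then $\limsup h<1/2$, and $h\to0$ when $d\le3$. For $d=n$ there is a second threshold: $h\to0$ if $\mu<\lceil n/2\rceil$, while $\liminf h>0$ if $\mu>\lceil n/2\rceil$. Moreover, for every divisor $j$ of $n=d$,
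$$h\to\frac{n/j-1}{n-1}\qquad\text{if } n-j<\mu<n-j+1.$$
This value is attained by nonlinear codes whose words are $\F_{q^j}$-linear maps.

The main work is the lower bound. A random greedy process, analyzed in the standard way (cf.\ \cite{BB,Kee3}), gives many almost optimal codes. We do not complete them one at a time. By the pigeonhole principle many of them have the same defect, so they are interchangeable. We complete a collection of translates of one of them to a uniform multiple covering, and remove the multiplicity by enlarging the alphabet slightly. The last step adapts the block spreading of Wilson \cite{Wil} and Blanchard \cite{Bla}. Bounded integral solutions, which we need for the completion, are also central in \cite{Kee2,KSS}; we obtain them differently, in order to control the dependence on $M$. The upper bounds use encoding by a small sample, an idea that goes back to Kleitman and Winston \cite{KW}.

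\vspace{0.3cm}
\textbf{Outline.} Section~\ref{sec:prelim} fixes the setting and lists the tools we quote. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the general bounds. Sections~\ref{sec:sr} and~\ref{sec:rk} apply them to the sum-rank metric and to the rank metric.

\section{Preliminaries}\label{sec:prelim}

\subsection{Optimal Codes as Transversals}

\begin{notation}
We let $q$ be a prime power and $2\le d\le n\le m$, and we put $r=d-1$ and $k=n-r$. We fix a family $\mU$ of $M\ge2$ distinct $r$-dimensional subspaces of $\F_q^n$. Constants implied by $O(\cdot)$ are absolute. We often use that $\F_q^n$ has at most $q^{n^2}$ subspaces and that $q^{b(a-b)}\le\qbin ab\le4q^{b(a-b)}$.
\end{notation}

\begin{definition}
Let $A\ne0$ be a finite $\F_q$-vector space, and identify $A^n$ with $A\otimes\F_q^n$. A \emph{cell of type} $U\in\mU$ is a coset of $A\otimes U$. A subset of $A^n$ is a \emph{packing} if it has at most one point in every cell, and a \emph{transversal} if it has exactly one.
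\end{definition}

There are $|A|^k$ cells of each type. Each has $|A|^r$ points, and two distinct cells share at most $|A|^{r-1}$ points. The cells of $(A\oplus B)^n=A^n\times B^n$ are the products of two cells of the same type.

Suppose that the ball of radius $d-1$ around $0$ for an integer-valued translation-invariant metric is $\bigcup_{U\in\mU}A\otimes U$. Then the packings are the codes of minimum distance at least $d$, and the transversals are those that meet the Singleton bound $|A|^k$.

\begin{definition}
Let $T(m)$ be the number of transversals in $\F_{q^m}^n$, and put $S=q^{mk}$ and $\Delta=q^{mr}$. The \emph{logarithmic density} of the transversals is
$$h=h(m):=\frac{\ln T(m)}{S\ln\Delta}.$$
\end{definition}

Considering the cells of one type shows that $h\le1$. Since $n\le m$, there is a $k$-dimensional $\F_{q^m}$-linear code of rank distance $d$, namely a Gabidulin code \cite{Del,Gab}. It is a complement of $\F_{q^m}\otimes U$ for every $r$-dimensional $U\le\F_q^n$, so $h\ge0$. The density $\delta=T(m)/\binom{S\Delta}{S}$ studied in \cite{GHRW} satisfies
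$$e^{-S}\Delta^{-(1-h)S}\le\delta\le\Delta^{-(1-h)S}.$$

The following product construction is standard.

\begin{lemma}\label{lem:product}
If $n\le m_1\le m-n$, then $m\,h(m)\ge m_1h(m_1)$.
\end{lemma}
\begin{proof}
Write $\F_{q^m}=A\oplus B$ with $\dim A=m_1$, and fix a transversal $\mC\subseteq B^n$. For any transversals $\mC_y\subseteq A^n$, the set $\bigcup_{y\in\mC}\mC_y\times\{y\}$ is a transversal. Hence $T(m)\ge T(m_1)^{|B|^k}$.
\end{proof}

\subsection{Rounding and Concentration Tools}

\begin{lemma}[Beck--Fiala; see \cite{BF}]\label{lem:BF}
Consider a family of subsets of a finite set $X$ in which every element lies in at most $\kappa$ members. For every $z:X\to\R$ there is $\tilde z:X\to\Z$ such that the sum of $z-\tilde z$ over each member has absolute value at most $\kappa$.
\end{lemma}

\begin{lemma}[see \cite{Hoe,Fre}]\label{lem:conc}
The following hold.
\begin{itemize}
\item[(i)] A binomial variable with $u$ trials differs from its mean by more than $\sqrt{u\Lambda}$ with probability at most $2e^{-2\Lambda}$.
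\item[(ii)] Consider a martingale that starts at $0$, has increments of absolute value at most $\rho$, and has conditional variances summing to at most $\sigma^2$. Its absolute value ever reaches $y$ with probability at most $2\exp(-y^2/(2\sigma^2+2\rho y))$.
\end{itemize}
\end{lemma}

\section{Upper Bounds on the Logarithmic Density}\label{sec:upper}

For a transversal $\mC\subseteq\F_{q^m}^n$ and a point $x$, let $\nu_\mC(x)$ be the number of words of $\mC$ that lie in a common cell with $x$. When this number is large, a small sample of $\mC$ is likely to reveal that $x\notin\mC$.

\begin{lemma}\label{lem:encode}
Let $\nu>0$ and $\beta\ge1$. Suppose that for every transversal $\mC$, at most $\beta S$ points $x$ have $\nu_\mC(x)<\nu$. Then
$$h\le\frac{\ln\Delta}{\nu}+\frac{\ln\beta+4}{\ln\Delta}.$$
\end{lemma}
\begin{proof}
Since $h\le1$, we may assume $\nu\ge\ln\Delta$. Put $s=\lceil S\ln\Delta/\nu\rceil\le S$. For a set $Z$, let $\Omega(Z)$ be the set of points that share no cell with a point of $Z$.

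Let $Z$ consist of $s$ independent uniformly random words of $\mC$. A point with $\nu_\mC(x)\ge\nu$ lies in $\Omega(Z)$ with probability at most $e^{-\nu s/S}\le1/\Delta$. There are $S\Delta$ points in total, so some choice of $Z$ has $|\Omega(Z)|\le\beta S+S\le2\beta S$. Moreover $\mC\setminus Z\subseteq\Omega(Z)$. Choosing first $Z$ and then $\mC\setminus Z$ gives
$$T(m)\le(eS\Delta/s)^s(2e\beta)^S\le\Delta^s(2e^2\beta)^S.$$
The claim follows because $s/S\le\ln\Delta/\nu+1/S$ and $S\ge q^m\ge\ln\Delta$.
\end{proof}

\begin{theorem}\label{thm:upper}
We have
$$h\le1-\frac1r+\frac{\ln\Delta}{M}+\frac{4n^2}{m}.$$
\end{theorem}
\begin{proof}
Each of the $M$ cells through $x$ contains a codeword. So if $\nu_\mC(x)<M$, some codeword shares two cells with $x$. This happens for at most $SM^2q^{m(r-1)}$ points. Apply Lemma~\ref{lem:encode} with $\nu=M$ and $\beta=q^{2n^2+m(r-1)}$.
\end{proof}

\section{A Lower Bound on the Logarithmic Density}\label{sec:lower}

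The goal of this section is the following result. We prepare three ingredients and combine them in Subsection~\ref{sub:proof}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ such that, for all $q$, all $2\le d\le n\le m$ and all $\mU$,
$$h\ge1-\frac{c\,n^5M\ln m}{m}.$$
\end{theorem}

\subsection{Interchangeable Packings}

\begin{lemma}\label{lem:greedy}
There is an absolute constant $N_0$ with the following property. Let $\dim A\ge n$ and $N=|A|\ge N_0$. Let $0<\zeta\le1/2$ satisfy $\zeta^{-64M}\le N$, and put $i_0=\lfloor(1-\zeta)N^k\rfloor$. Then there is a family $\mF$ of packings of size $i_0$ in $A^n$, all meeting exactly the same cells, with
$$|\mF|\ge2^{-MN^k-1}\left(N^r\zeta^M/2\right)^{i_0}.$$
\end{lemma}
\begin{proof}
The hypotheses give $M,n\le\log_2N$ and $\zeta^{-M}\le N^{1/64}$. Hence all estimates below hold once $N$ exceeds an absolute constant.

We select points one at a time. A cell is \emph{free} if it contains no selected point, and a point is \emph{available} if all its cells are free. Each new point is uniformly random among the available ones. For $0\le i\le i_0$ put
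$$\tau_i=1-\frac{i}{N^k}\ge\zeta,\qquad \varepsilon_i=N^{-1/4}\tau_i^{-8M}\le N^{-1/8},\qquad p_i=\frac{M-1}{N^k\tau_i}\le N^{-0.95}.$$
For a cell $v$, free or not, let $Y_i(v)N^r\tau_i^{M-1}$ be the number of points of $v$ whose other $M-1$ cells are free after $i$ steps. Thus $Y_0(v)=1$. We stop the process, and freeze all $Y_i(v)$, as soon as $|Y_i(v)-1|>\varepsilon_i$ for some $v$.

Suppose that $i<i_0$ and that the process has not stopped, and condition on its history. Summing over the free cells of one type shows that there are $(1\pm\varepsilon_i)N^n\tau_i^M$ available points. The union of $M-1$ distinct free cells contains
$$(M-1)(1\pm\varepsilon_i)N^r\tau_i^{M-1}\pm(M-1)^2N^{r-1}$$
of them. So each point counted by $Y_i(v)$ is lost in the next step with probability $(1\pm3\varepsilon_i)p_i$. Since $(\tau_{i+1}/\tau_i)^{M-1}=1-p_i\pm p_i^2$ and $\varepsilon_{i+1}\ge(1+8p_i)\varepsilon_i$, we obtain
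\begin{equation}\label{eq:drift}
\big|\mathbb E[Y_{i+1}(v)-Y_i(v)]\big|\le4\varepsilon_ip_i\le(\varepsilon_{i+1}-\varepsilon_i)/2.
\end{equation}

One step removes at most $MN^{r-1}$ of the points counted by $Y_i(v)$, and the change of normalization adds at most $2p_i$. Hence $|Y_{i+1}(v)-Y_i(v)|\le N^{-0.9}$, and the expectation of this absolute value is at most $4p_i$. As $\sum_{i<i_0}p_i\le M/\zeta\le N^{0.05}$, the conditional variances sum to at most $N^{-0.8}$. By Lemma~\ref{lem:conc}(ii), the martingale part of $Y_i(v)-1$ reaches $\varepsilon_0/2$ in absolute value with probability at most $2\exp(-N^{0.3}/16)$. With probability at least $1/2$ this happens for none of the $MN^k$ cells, and then \eqref{eq:drift} shows that the process is never stopped.

Each run that is not stopped has probability at most $(N^n\zeta^M/2)^{-i_0}$, and a packing arises from at most $i_0!\le N^{ki_0}$ runs. So there are at least $\frac12(N^r\zeta^M/2)^{i_0}$ packings of size $i_0$. There are $2^{MN^k}$ sets of cells, and the pigeonhole principle gives $\mF$.
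\end{proof}

\subsection{Multisets with Prescribed Cell Sums}

\begin{notation}
For a function $f$ on $A^n$ and a cell $v$, put $\partial f(v)=\sum_{x\in v}f(x)$. We write $1_X$ for the indicator function of a set $X$ and $[x]$ for that of a point. For a map $P$, put $P_*f=\sum_xf(x)[Px]$. For a character $\xi$ of $A^n$, put $\hat f(\xi)=\sum_xf(x)\xi(x)$. Let $\Xi(A)$ be the set of characters that are trivial on $A\otimes U$ for some $U\in\mU$. Then $\partial f=0$ if and only if $\hat f$ vanishes on $\Xi(A)$.
\end{notation}

Let $L=\F_{q^n}$ and fix a $k$-dimensional Gabidulin code $\mG\le L^n$. For an $L$-vector space $A$, the subgroup $\mG(A)=A\otimes_L\mG$ of $A^n$ is a complement of $A\otimes U$ for every $r$-dimensional $U\le\F_q^n$. In particular its cosets are transversals, and $A^n=\mG(A)\oplus A^r$, where $A^r$ occupies the first $r$ coordinates.

The next lemma moves any function onto few cosets of $\mG(A)$, at the price of multiplying its cell sums by a constant.

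\begin{lemma}\label{lem:compress}
Let $A\ne0$ be an $L$-vector space with $\dim_{\F_q}A\le m$. There are a power $\kappa_0\le q^{O(n^5\ln m)}$ of $q$, at most $\kappa_0$ additive maps $P_\alpha:A^n\to A^n$, and integers $c_\alpha$ with $\sum_\alpha|c_\alpha|\le\kappa_0^2$, such that:
\begin{itemize}
\item[(i)] $\kappa_0\,\partial f=\sum_\alpha c_\alpha\,\partial(P_{\alpha*}f)$ for every function $f$;
\item[(ii)] the image of each $P_\alpha$ contains $\mG(A)$ with index at most $q^{n^3}$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{A model identity.} Let $K=K_1\oplus\dots\oplus K_{k+1}$ with $K_i=L^r$. Put $\Gamma=K^n$, so that $|\Gamma|\le q^{n^4}$, and put
$$\Gamma_i=\mG(K)+\Big(\bigoplus_{j\ne i}K_j\Big)^n.$$
We claim that for every $\xi\in\Xi(K)$ there is an $i$ such that no other element of $\Xi(K)$ agrees with $\xi$ on $\Gamma_i$.

The standard basis of $K$ identifies $\Gamma$ with a product of copies of $L^n$. Fix a nontrivial additive character $\chi$ of $L$ and write $\xi(z)=\chi(\sum_a\xi_a(z_a))$, where $a$ runs over this basis and the $\xi_a$ are $L$-linear forms on $L^n$. Then $\xi$ is trivial on $K\otimes U$ if and only if all $\xi_a$ vanish on $U$. So the $\xi_a$ span a space of dimension at most $k$, and for some $i$ the forms with $a\notin K_i$ already span it. Let $\xi'$ be trivial on $K\otimes U'$, with $U'\in\mU$, and agree with $\xi$ on $\Gamma_i$. Then $\xi_a$ vanishes on $U'$ for $a\notin K_i$, and hence for all $a$. So $\xi$ and $\xi'$ agree on $\mG(K)+K\otimes U'=\Gamma$, which proves the claim.

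Let $i(\xi)$ be the least index as in the claim. Let $y^*\in K^r\subseteq\Gamma$ have as its $j$-th entry the sum of the $j$-th basis vectors of $K_1,\dots,K_{k+1}$, and put
$$\omega=\sum_{\xi\in\Xi(K)}\frac{|\Gamma|}{|\Gamma_{i(\xi)}|}\;\xi(y^*)\;\overline\xi\cdot1_{\Gamma_{i(\xi)}}.$$
Galois conjugation permutes $\Xi(K)$ and preserves $i(\xi)$, so $\omega$ is integer-valued. It is supported on $\bigcup_i\Gamma_i$, and $\|\omega\|_1\le|\Gamma|^2$. By orthogonality and the claim, $\hat\omega(\xi)=|\Gamma|\,\xi(y^*)$ for $\xi\in\Xi(K)$. Therefore
\begin{equation}\label{eq:model}
\partial\omega=|\Gamma|\,\partial[y^*].
\end{equation}

\emph{One round.} Let $A'\le A$ have $L$-dimension $e$, and write $A'=A_1\oplus\dots\oplus A_{k+1}$ with $\dim_LA_i\ge\lfloor e/(k+1)\rfloor$. Take $x=g+y$ with $g\in\mG(A)$ and $y\in(A')^r$. Let $\varphi_x:K\to A'$ be the $L$-linear map that sends the $j$-th basis vector of $K_i$ to the $A_i$-component of $y_j$. Applying it entrywise, we have $\varphi_x(y^*)=y$. For $z\in\Gamma$ put
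$$P_zx=g+\varphi_x(z).$$
For fixed $x$, the map $z\mapsto P_zx$ sends each cell into a cell of the same type. So \eqref{eq:model} gives
$$|\Gamma|\,\partial[x]=\sum_{z}\omega(z)\,\partial[P_zx].$$
For fixed $z\in\Gamma_i$, the map $P_z$ is additive on $\mG(A)\oplus(A')^r$ and fixes $\mG(A)$ pointwise. Its image lies in $\mG(A)\oplus(A'')^r$, where $A''=\bigoplus_{j\ne i}A_j$. If $e\ge k+1$, then $\dim_LA''\le(1-\frac1{2n})e$.

\emph{Iteration.} Start with $A'=A$, and apply a round to every term $R=\lceil2n\ln m\rceil$ times. This gives (i) with $\kappa_0=|\Gamma|^R$. All the final subspaces have $L$-dimension at most $k$, which gives (ii), as $|L|^{kr}\le q^{n^3}$.
\end{proof}

\begin{proposition}\label{prop:balance}
Let $A$ and $\kappa_0$ be as in Lemma~\ref{lem:compress}. There is $\kappa\le q^{O(n^5\ln m)}$ with the following property. For every $f:A^n\to\Z$ and every integer $s\ge\kappa(1+\|\partial f\|_\infty)$, there is $w:A^n\to\Z_{\ge0}$ with
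$$\partial w=s+\kappa_0\,\partial f.$$
\end{proposition}
\begin{proof}
We first replace $f$ by a small real function with the same cell sums, then round it, and finally apply Lemma~\ref{lem:compress}.

Let $f^\circ$ be the real function whose Fourier transform equals $\hat f$ on $\Xi(A)$ and vanishes elsewhere. For a character $\xi$, let $W_\xi\le\F_q^n$ be the largest subspace such that $\xi$ is trivial on $A\otimes W_\xi$. Define integers $\gamma(W)$ by requiring that $\sum_{W'\le W}\gamma(W')$ be $1$ if $W$ contains a member of $\mU$, and $0$ otherwise. Then $\gamma$ is supported on subspaces that contain a member of $\mU$. The M\"obius function of the subspace lattice has absolute value at most $q^{n^2}$, so $\sum_W|\gamma(W)|\le q^{3n^2}$. Now $1_{\Xi(A)}(\xi)=\sum_{W\le W_\xi}\gamma(W)$. Hence $f^\circ$ is the combination, with coefficients $\gamma(W)$, of the averages of $f$ over the cosets of $A\otimes W$. For $\gamma(W)\ne0$ these cosets are disjoint unions of cells, so
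\begin{equation}\label{eq:real}
\|f^\circ\|_\infty\le q^{3n^2}\|\partial f\|_\infty/|A|^r.
\end{equation}

Fix an $\F_q$-basis of $A$. For each set $I$ of $n$ basis vectors, let $A_I$ be their span. Let $g_I$ be the sum of all characters of $A_I^n$ outside $\Xi(A_I)$, extended by zero to $A^n$. It is integer-valued by Galois invariance, $\|g_I\|_1\le q^{2n^2}$, and $\hat g_I$ vanishes on $\Xi(A)$. In the chosen basis, a character $\xi$ corresponds to a list of linear forms on $\F_q^n$ with common kernel $W_\xi$, and some $n$ of them have the same common kernel. So for every $\xi\notin\Xi(A)$ there is an $I$ with $\hat g_I(\xi)\ne0$. Consequently
$$f-f^\circ=\sum_Ig_I*z_I$$
for some real functions $z_I$, where $*$ denotes convolution.

By Lemma~\ref{lem:BF} there are integer functions $\tilde z_I$ such that $z_I-\tilde z_I$ has sum at most $\kappa_0$ in absolute value on every coset of every $\ker P_\alpha$. Put
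$$f'=f-\sum_Ig_I*\tilde z_I=f^\circ+\sum_Ig_I*(z_I-\tilde z_I).$$
Then $f'$ is integer-valued and $\partial f'=\partial f$. Lemma~\ref{lem:compress}(ii) gives $|\ker P_\alpha|\le|A|^r$, so \eqref{eq:real} yields
$$\|P_{\alpha*}f'\|_\infty\le q^{3n^2}\|\partial f\|_\infty+m^nq^{2n^2}\kappa_0.$$

The integer function $f''=\sum_\alpha c_\alpha P_{\alpha*}f'$ satisfies $\partial f''=\kappa_0\partial f$, and it is supported on at most $\kappa_0q^{n^3}$ cosets of $\mG(A)$. Add the constant $\|f''\|_\infty$ on each of these cosets. The result is nonnegative, and its cell sums are $s_0+\kappa_0\partial f$ for an integer $s_0\le\kappa(1+\|\partial f\|_\infty)$, where $\kappa=\kappa_0^4m^nq^{n^3+3n^2}$. Adding $(s-s_0)1_{\mG(A)}$ gives $w$.
\end{proof}

\subsection{Removing Multiplicities}

\begin{lemma}\label{lem:spread}
Let $\lambda=q^b\ge M$, and let $B$ be an $\F_q$-vector space of dimension $Mb$. The cells of $B^n$ can be colored by the elements of $\F_\lambda$ so that the following holds. For every $\mathbf c=(c_U)\in\F_\lambda^{\,\mU}$ there is a packing $\mC_{\mathbf c}$ of size $|B|^k/\lambda$ which, for each $U$, meets exactly those cells of type $U$ that have color $c_U$.
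\end{lemma}
\begin{proof}
We use twice that an $\F_\lambda$-vector space is not a union of $\lambda$ or fewer proper subspaces. Take $B=\F_\lambda^{\,\mU}$, and write the points of $B^n$ as $y=(y_U)$ with $y_U\in\F_\lambda^n$. For each $U$ choose an $\F_\lambda$-linear form $\phi_U$ on $\F_\lambda^n$ that vanishes on $U$ and on no other member of $\mU$. The function $y\mapsto\phi_U(y_U)$ is constant on each cell of type $U$, and we take its value as the color of the cell. Each color occurs on $|B|^k/\lambda$ cells of each type.

The map $\Psi(y)=(\phi_U(y_U))_U$ is onto $\F_\lambda^{\,\mU}$, and it maps $B\otimes U$ onto the hyperplane $c_U=0$. So each of the $M$ subspaces $\ker\Psi\cap(B\otimes U)$ has $\F_\lambda$-codimension
$$(nM-M)-(rM-M+1)=kM-1$$
in $\ker\Psi$. Choosing basis vectors one at a time, we find a common complement $\mC'$ of these subspaces in $\ker\Psi$. It is a packing of size $|B|^k/\lambda$. Take $\mC_{\mathbf c}=y+\mC'$ with $\Psi(y)=\mathbf c$. It meets only cells of the prescribed colors, and by counting it meets all of them.
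\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sub:proof}

Let $c_1$ be a large absolute constant, and let $c$ be large in terms of $c_1$. Since $h\ge0$, we may assume $m\ge cn^5M\ln m$. Put $b=\lceil c_1n^5\ln m\rceil$ and $\lambda=q^b\ge M$, and take $B$ as in Lemma~\ref{lem:spread}. Let $a$ be the largest multiple of $n$ with $a+Mb\le m-n$, and let $A$ be an $L$-vector space of size $N=q^a$. Then $a\ge m/2$, so $N\ge\max\{N_0,m^{64M}\}$. Apply Lemma~\ref{lem:greedy} with $\zeta=1/m$, and fix a packing $\mP\in\mF$.

\smallskip
\emph{Step 1: translates that cover almost evenly.} Let $\kappa_0$ and $\kappa$ be as in Proposition~\ref{prop:balance}, and put $\Lambda=\ln(2MN^k)$. For $c_1$ large enough, $u=\lambda/\kappa_0$ is an integer with $u\ge9\kappa^2m^2\Lambda$. Choose $x_1,\dots,x_u\in A^n$ independently and uniformly. For a cell $v$, let $\rho(v)$ be the number of indices $j$ for which $\mP+x_j$ meets $v$. This is a binomial variable with mean $ui_0/N^k$. Put $u_0=\lfloor ui_0/N^k\rfloor$. By Lemma~\ref{lem:conc}(i) and a union bound, we can fix the $x_j$ so that $|\rho(v)-u_0|\le1+\sqrt{u\Lambda}$ for all $v$.

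\smallskip
\emph{Step 2: completion to a $\lambda$-fold covering.} Put
$$f=u_01_{\mG(A)}-\sum_{j=1}^u1_{\mP+x_j},\qquad s=\kappa_0(u-u_0).$$
Then $\partial f=u_0-\rho$, and
$$s\ge u/m\ge3\kappa\sqrt{u\Lambda}\ge\kappa(1+\|\partial f\|_\infty).$$
Proposition~\ref{prop:balance} gives a multiset $w$ of points of $A^n$ that has exactly $\lambda-\kappa_0\rho(v)$ members in each cell $v$. We treat repeated points as different members.

Assign to each color $\sigma\in\F_\lambda$ a vector $x(\sigma)=x_j$, so that each index $j$ is used $\kappa_0$ times. Call $\sigma$ \emph{missing} at $v$ if $\mP+x(\sigma)$ does not meet $v$. Exactly $\lambda-\kappa_0\rho(v)$ colors are missing at $v$. So for every $v$ we can fix a bijection between these colors and the members of $w$ in $v$. A member $x$ of $w$ then receives one color from each of its $M$ cells, that is, a vector $\mathbf c(x)\in\F_\lambda^{\,\mU}$.

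\smallskip
\emph{Step 3: the transversals.} Write $\mC_\sigma$ for the packing $\mC_{(\sigma,\dots,\sigma)}\subseteq B^n$. These $\lambda$ packings are disjoint and have $|B|^k$ points in total. For each such point $y$ choose any $\mP_y\in\mF$, and form
$$\bigcup_{\sigma\in\F_\lambda}\ \bigcup_{y\in\mC_\sigma}\big(\mP_y+x(\sigma)\big)\times\{y\}\quad\cup\quad\bigcup_{x\in w}\{x\}\times\mC_{\mathbf c(x)}.$$
We claim that this is a transversal of $(A\oplus B)^n$. Consider a cell $v\times v'$, and let $\sigma$ be the color of $v'$. Recall that all members of $\mF$ meet the same cells. If $\sigma$ is not missing at $v$, the first union contributes exactly one point to $v\times v'$, and the second contributes none. If $\sigma$ is missing at $v$, the first union contributes none. The second then contributes exactly one, coming from the member of $w$ matched with $\sigma$ at $v$. This proves the claim.

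The two unions are disjoint, and the second does not depend on the $\mP_y$. So different choices give different transversals, and $T(a+Mb)\ge|\mF|^{|B|^k}$. Lemmas~\ref{lem:product} and~\ref{lem:greedy}, with $i_0\ge(1-2/m)N^k$, now give
$$m\,h(m)\ge\frac{\ln|\mF|}{N^k\,r\ln q}\ge\Big(1-\frac2m\Big)a-O(M\ln m).$$
Since $a\ge m-Mb-2n$, the right-hand side is at least $m-O(n^5M\ln m)$, with an implied constant that does not depend on $c$. \qed

\section{Application I: Codes in the Sum-Rank Metric}\label{sec:sr}

Let $n=\eta t$, and split the vectors of $\F_{q^m}^n$ into $t$ blocks of length $\eta$. The \emph{rank} of a block is the dimension of the $\F_q$-span of its entries, and the \emph{sum-rank weight} of a vector is the sum of the ranks of its blocks. The cases $\eta=1$ and $t=1$ give the Hamming and the rank metric.

Let $\mU$ consist of the $r$-dimensional subspaces $U_1\oplus\dots\oplus U_t$ with $U_i\le\F_q^\eta$. A vector has weight at most $r$ if and only if it lies in $\F_{q^m}\otimes U$ for some $U\in\mU$. So the transversals are the nonlinear MSRD codes of distance $d$. We denote their logarithmic density by $\hsr$. Here
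$$M=\sum_{u_1+\dots+u_t=r}\ \prod_{i=1}^t\qbin{\eta}{u_i}$$
is a polynomial in $q$ of degree
$$\theta=\max\sum_{i=1}^tu_i(\eta-u_i)=r\Big(\eta-\frac rt\Big)+\frac{z^2}t-z,$$
where $z$ is the remainder of $r$ modulo $t$. This is the critical linearity degree of \cite[Theorem 6.9]{GHRW}.

\begin{theorem}\label{thm:sr}
Fix $\eta$, $t$ and $2\le d\le n=\eta t$.
\begin{itemize}
\item[(i)] For fixed $q$ we have $\lim_{m\to+\infty}\hsr=1$.
\item[(ii)] Let $q\to+\infty$ and $\log_qm\to\mu$, where $0<\mu<+\infty$. Then
$$\lim\hsr=1\quad\text{if }\mu>\theta,\qquad\qquad\limsup\hsr\le1-\frac1{d-1}\quad\text{if }\mu<\theta.$$
\end{itemize}
\end{theorem}
\begin{proof}
In (i), and in (ii) with $\mu>\theta$, we have $M\ln m/m\to0$, so Theorem~\ref{thm:lower} applies. If $0<\mu<\theta$, then $m\to+\infty$ and $\ln\Delta/M\to0$, so Theorem~\ref{thm:upper} applies.
\end{proof}

Above the threshold, a typical optimal code is not even a union of cosets of a nonzero additive code.

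\begin{corollary}
In Theorem~\ref{thm:sr}(i), and in Theorem~\ref{thm:sr}(ii) with $\mu>\theta$, the proportion of MSRD codes that are invariant under some nonzero translation tends to $0$.
\end{corollary}
\begin{proof}
Such a translation is by a difference of two codewords, so it fixes no cell. An invariant code is therefore determined by its points in at most $S/2$ prescribed cells of one type. Hence there are at most $S\Delta\cdot\Delta^{S/2}$ such codes, out of $\Delta^{(1-o(1))S}$.
\end{proof}

\section{Application II: Codes in the Rank Metric}\label{sec:rk}

Now let $\mU$ consist of all $r$-dimensional subspaces, so that $M=\qbin nr$ and $\theta=kr$. We write $\hrk$ for the logarithmic density of nonlinear MRD codes. We view $x\in\F_{q^m}^n$ as the $\F_q$-linear map $\F_q^n\to\F_{q^m}$ that sends the $i$-th unit vector to $x_i$. A code is then MRD if and only if, for every $k$-dimensional $V\le\F_q^n$, each linear map $V\to\F_{q^m}$ is the restriction of exactly one codeword.

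\subsection{MRD Codes below the Threshold}

\begin{theorem}\label{thm:rkupper}
For every integer $2\le j\le d$ we have
$$\hrk\le\frac{\lfloor d/j\rfloor-1}{d-1}+\frac{8\ln\Delta}{q^{k(d+1-j)}}+\frac{5n^2}m.$$
\end{theorem}
\begin{proof}
Let $\mC$ be an MRD code and let $x\in\F_{q^m}^n$. For a $k$-space $V$, let $c_V$ be the codeword that agrees with $x$ on $V$, and put $W(V)=\ker(x-c_V)$. Note that $c_V$ is counted by $\nu_\mC(x)$. Call $V$ \emph{rich} if $\dim W(V)\ge k+j-1$.

A codeword equals $c_V$ for at most $\qbin{k+j-2}{k}\le4q^{k(j-2)}$ spaces $V$ that are not rich. So if at least half of the $k$-spaces are not rich, then
$$\nu_\mC(x)\ge\nu:=q^{k(d+1-j)}/8.$$

We now count the points $x$ for which more than half of the $k$-spaces are rich. By averaging, there is a $(k-1)$-space $E_0$ such that more than half of the $k$-spaces through $E_0$ are rich. A proper subspace of $\F_q^n$ contains fewer than half of the $k$-spaces through $E_0$. So, as long as $E_{i-1}\ne\F_q^n$, we can choose a rich $V_i\supseteq E_0$ with $V_i\not\subseteq E_{i-1}$, and put $W_i=W(V_i)$ and $E_i=E_{i-1}+W_i$. This takes at most $n-k+1=d$ steps. Hence there are at most $q^{n^2(d+1)}$ possible sequences $(E_0,W_1,W_2,\dots)$.

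Fix such a sequence. There are $q^{m(k-1)}$ choices for $x$ on $E_0$. Suppose that $x$ is known on $E_{i-1}$, and recall that it agrees with a codeword on $W_i$. If $W_i\cap E_{i-1}\ne E_0$, this intersection contains a $k$-space, so the codeword is determined, and so is $x$ on $E_i$. If $W_i\cap E_{i-1}=E_0$, there are at most $q^m$ choices for the codeword, and $\dim E_i\ge\dim E_{i-1}+j$. The second case occurs at most $\lfloor d/j\rfloor$ times. We may therefore apply Lemma~\ref{lem:encode} with
$$\beta=q^{n^2(d+1)+m(\lfloor d/j\rfloor-1)},$$
and the bound follows from $d+1\le3(d-1)$.
\end{proof}

\begin{corollary}\label{cor:rk}
Fix $2\le d\le n$. Let $q\to+\infty$ and $\log_qm\to\mu$, where $0<\mu<+\infty$.
\begin{itemize}
\item[(i)] If $\mu>(d-1)(n-d+1)$, then $\hrk\to1$.
\item[(ii)] If $2\le j\le d$ and $\mu<(d+1-j)(n-d+1)$, then $\limsup\hrk\le\dfrac{\lfloor d/j\rfloor-1}{d-1}$.
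\end{itemize}
In particular, for $\mu<(d-1)(n-d+1)$ we have $\limsup\hrk<1/2$, and $\hrk\to0$ if $d\le3$.
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:sr} and~\ref{thm:rkupper}. The last statement is the case $j=2$.
\end{proof}

As our bounds are uniform, the threshold is also visible over a fixed field when the length grows.

\begin{corollary}
Fix $\varepsilon>0$, and consider any sequence of parameters $q$ and $2\le d\le n\le m$ with $m\to+\infty$. Put $\theta=(d-1)(n-d+1)$.
\begin{itemize}
\item[(i)] If $\theta\le(1-\varepsilon)\log_qm$, then $\hrk\to1$.
\item[(ii)] If $\theta\ge(1+\varepsilon)\log_qm$ and $n^2/m\to0$, then $\limsup\hrk\le1/2$.
\end{itemize}
\end{corollary}
\begin{proof}
In (i) we have $M\le4m^{1-\varepsilon}$ and $n\le\theta+1\le\log_2m+1$, so Theorem~\ref{thm:lower} applies. In (ii) we have $\ln\Delta\le m\ln(q^\theta)=o(q^\theta)$, so Theorem~\ref{thm:rkupper} applies with $j=2$.
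\end{proof}

\subsection{Intermediate Phases for Full-Rank MRD Codes}

For $d=n$, an MRD code is a set of $q^m$ linear maps whose pairwise differences are injective. Requiring these maps to be linear over a larger field reduces the number of candidate words, but it also reduces $M$.

\begin{proposition}\label{prop:subfield}
Fix $d=n$ and an integer $1\le e<n$, and put $n'=\lceil n/e\rceil$. Let $q\to+\infty$ and $\log_qm\to\mu$, where $e(n'-1)<\mu<+\infty$. Then
$$\liminf\hrk\ge\frac{n'-1}{n-1}.$$
\end{proposition}
\begin{proof}
Put $Q=q^e$, $m'=\lfloor(m-n)/e\rfloor$ and $N=Q^{m'}$. Consider the MRD codes of distance $n'$ that consist of $\F_Q$-linear maps $\F_Q^{n'}\to\F_N$. For these, the family $\mU$ has at most $2q^{e(n'-1)}$ members. By Theorem~\ref{thm:lower}, applied over $\F_Q$, there are $N^{(n'-1-o(1))N}$ such codes.

Restrict all the maps to a fixed $n$-dimensional $\F_q$-subspace of $\F_Q^{n'}$ that contains the standard basis. Distinct maps remain distinct, and injective differences remain injective. So we obtain the same number of MRD codes of distance $n$ in $\F_{q^{em'}}^n$. Since $em'\le m-n$ and $em'/m\to1$, Lemma~\ref{lem:product} completes the proof.
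\end{proof}

\begin{theorem}\label{thm:stairs}
Fix $d=n\ge2$. Let $q\to+\infty$ and $\log_qm\to\mu$, where $0<\mu<+\infty$.
\begin{itemize}
\item[(i)] If $\mu<\lceil n/2\rceil$, then $\hrk\to0$. If $\mu>\lceil n/2\rceil$, then $\liminf\hrk\ge1/(n-1)$.
\item[(ii)] Let $1\le j\le n$ be an integer such that $j$ divides $n$ or $3j>n$. If $n-j<\mu<n-j+1$, then
$$\lim\hrk=\frac{\lfloor n/j\rfloor-1}{n-1}.$$
\end{itemize}
\end{theorem}
\begin{proof}
For (i), use Corollary~\ref{cor:rk}(ii) with $j=\lfloor n/2\rfloor+1$, and Proposition~\ref{prop:subfield} with $e=\lceil n/2\rceil$.

The upper bound in (ii) is trivial for $j=1$, and is Corollary~\ref{cor:rk}(ii) otherwise. If $j$ divides $n$ and $j<n$, the lower bound is Proposition~\ref{prop:subfield} with $e=j$. If $\lfloor n/j\rfloor=2$, then $\mu>n-j\ge\lceil n/2\rceil$, and it follows from (i). If $\lfloor n/j\rfloor=1$, it is trivial.
\end{proof}

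Together with Corollary~\ref{cor:rk}(i), this determines the limit for every non-integer $\mu>0$ when $d=n\in\{2,3,4,5,6,8,12\}$. Table~\ref{tab} lists the first cases.

\begin{table}[h]
\centering
\renewcommand\arraystretch{1.2}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$\mu\in$ & $(0,1)$ & $(1,2)$ & $(2,3)$ & $(3,4)$ & $(4,5)$ & $(5,+\infty)$\\\hline
$n=2$ & $0$ & $1$ & $1$ & $1$ & $1$ & $1$\\\hline
$n=3$ & $0$ & $0$ & $1$ & $1$ & $1$ & $1$\\\hline
$n=4$ & $0$ & $0$ & $1/3$ & $1$ & $1$ & $1$\\\hline
$n=5$ & $0$ & $0$ & $0$ & $1/4$ & $1$ & $1$\\\hline
$n=6$ & $0$ & $0$ & $0$ & $1/5$ & $2/5$ & $1$\\\hline
\end{tabular}
\caption{The limit of $\hrk$ for $d=n$, as $q\to+\infty$ with $m=q^{\mu+o(1)}$.}
\label{tab}
\end{table}

\subsection*{Conclusion and Outlook}

The number $\theta$ that separates dense from sparse families of $\F_{q^\ell}$-linear MRD and MSRD codes also governs nonlinear codes, once density is measured logarithmically and $\ell$ is replaced by $\log_qm$. For full-rank MRD codes of length at least $4$, the passage from $0$ to $1$ takes several steps.

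Several questions remain. For fixed $n$ and $d$, our bounds leave open the window in which $m$ lies between the orders $q^\theta/\ln q$ and $q^\theta\ln q$. Below the threshold we have only upper bounds for MRD codes with $4\le d<n$. For $d=n$, the first undecided interval occurs for $n=7$ and $5<\mu<6$, where all limit points lie between $1/6$ and $1/3$. Finally, when $j$ divides $n$, Theorem~\ref{thm:stairs} shows that codes made of $\F_{q^j}$-linear maps account for the logarithm of the total number. It does not show that a typical code has this structure, even locally.

\end{document}
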